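# Decentralized Learning in the Gossip Model via a Single Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the adversarial regret bound of Lazarsfeld and Alistarh for $n$ memory-constrained nodes playing an $m$-armed bandit in the gossip model. Their analysis couples the population to a multiplicative weights process and controls the distance between the two trajectories. We instead follow one number: the logarithm of the count of nodes on a fixed arm, padded with $2^t-1$ fictitious nodes at round $t$. Two elementary inequalities make this potential telescope. For both of their protocols, this gives average regret $O(\sqrt{(\log m)/T})$ whenever $T\le\log_2 n$, which implies their theorem and removes its additive error term.

## 1. Introduction

In a decentralized bandit problem, no participant sees all the arms or keeps a record of past rewards. What the system has learned is stored only in the number of nodes currently playing each arm. Lazarsfeld and Alistarh [7] showed that simple imitation rules give such a population low regret, even against adversarial rewards. This note proves their main theorem by a direct argument.

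**Problem Setting** *There are $n$ nodes and $m\ge2$ arms. Each round $t=0,\dots,T-1$ has three steps:*

(i) ***Arm Adoption:*** *Every node holds one arm. The fraction holding arm $j$ is $p_j^t$, and $\mathbf p^0=\mathbf 1/m$.*

(ii) ***Reward Generation and Observation:*** *A reward vector $\mathbf g^t\in[-\sigma,\sigma]^m$ is drawn, where $\sigma\ge1$. The nodes on arm $j$ see $g_j^t$.*

(iii) ***Communication:*** *Independently of the others, each node samples one of the $n$ nodes uniformly and decides, by a randomized local rule, whether to copy that node's arm.*

*The population-level regret is*

$$R(T):=\max_{j\in[m]}\ \sum_{t=0}^{T-1}\mathbb E\big[g_j^t-\langle\mathbf p^t,\mathbf g^t\rangle\big].$$

We allow the law of $\mathbf g^t$ to depend on the whole past, including $\mathbf p^t$. The setting of [7] further assumes that $\sigma\le10$ and that the reward means lie in $[-1,1]$.

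**Discussion and Related Analyses** The main result of [7] (Theorem 2.3 there) concerns the protocols $\beta$-softmax-compare and $\beta$-sigmoid-adopt with $\beta=\sqrt{(\log m)/T}$. For $c\ge1$, $n\ge3c\log n$, $\epsilon\in(0,\frac12)$ and $T\le(\frac12-\epsilon)\log_5n=O\big(\log\frac{n}{m^2\log n}\big)$, it states that

$$\frac{R(T)}T\le O\bigg(\sqrt{\frac{\log m}T}\bigg)+\widetilde O\Big(\frac{\sigma m}{n^\epsilon}+\frac{\sigma m}{n^c}\Big).\tag{1}$$

That proof introduces an infinite-population "zero-sum" multiplicative weights process and bounds its regret through two-sided linearizations of each protocol. It then returns to the finite population using a Lipschitz estimate, Chernoff bounds, and a union bound over arms and rounds. Celis, Krafft and Vishnoi [3] had earlier used such a coupling for stationary rewards, and the extended version [8] of [7] keeps the same framework. We know of no earlier proof of (1) that avoids it.

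Two ideas used below are classical. The first is to bound regret by tracking the logarithm of the comparator's weight [1, 6]. Freeman et al. [5] do this for a centralized update of zero-sum form. The second is that adding one to a binomial count controls its expected reciprocal, and hence its expected logarithm. This underlies the risk bound for Laplace's add-one estimator [2, 9], and we prove the version we need with the integral formula of Chao and Strawderman [4]. The step we contribute is to combine these ideas across rounds, using a padding that grows at least as fast as the arm's expected count.

**Our contributions** For both protocols and all $T\le\log_2n$, we prove

$$\frac{R(T)}T\le(8+\sigma^2)\sqrt{\frac{\log m}T}.$$

The proof works with the finite population throughout. It uses no auxiliary process, stability estimate, tail bound or exceptional event, and it needs no separate argument that arms survive. It is given in full in Appendices A and B and relies on no cited result.

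We also record two supplements, neither of which is needed for (1). A smaller padding extends the bound to horizons of order $(\log n)^2/\log m$, and we show that this order is optimal for these protocols at this tuning. The convex optimization guarantee of [7] also follows, again without its additive term.

## 2. Technical Overview of Results

**Notation and Other Preliminaries** Fix an arm $j$. Let $N_t:=np_j^t$ be the number of nodes holding it, and let $r_t:=g_j^t-\langle\mathbf p^t,\mathbf g^t\rangle$ be the regret against it in round $t$. We write $\mathbb E_t$ for expectation given everything up to and including $\mathbf g^t$. Under this conditioning the nodes act independently, so $N_{t+1}$ is a sum of $n$ independent Bernoulli variables. Logarithms are natural unless a base is shown, and $s(x):=1/(1+e^{-x})$.

### 2.1. The Local Dynamics

Suppose that in round $t$ a node on arm $k$ samples a node on arm $\ell$. Under the protocols of [7], it copies arm $\ell$ with probability $A(k,\ell)$ and otherwise keeps arm $k$. We attach an effective learning rate $\eta$ to each protocol:

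| Protocol | $A(k,\ell)$ | $\eta$ |
|---|---|---|
| $\beta$-softmax-compare | $s\big(\beta(g_\ell^t-g_k^t)\big)$ | $\beta/2$ |
| $\beta$-sigmoid-adopt | $s(\beta g_\ell^t)$ | $\beta/4$ |

Our first lemma, proved in Appendix A, says that regret against an arm forces its expected count to grow, though never by a factor larger than two.

**Lemma 2.1 (Expected growth)** *For either protocol and any $\beta>0$, there is a factor $\lambda_t$, determined by $\mathbf p^t$ and $\mathbf g^t$, such that*

$$\mathbb E_t[N_{t+1}]=\lambda_tN_t,\qquad 0<\lambda_t\le2,\qquad\log\lambda_t\ge\eta r_t-2\eta^2\sigma^2.$$

### 2.2. A Potential for Bounding the Regret

If $N_{t+1}$ always equaled its conditional mean, we would have $\sum_t\log\lambda_t=\log(N_T/N_0)\le\log m$, and Lemma 2.1 would bound the regret. In the random process this fails, since the arm can die out and $\log N_t$ is then $-\infty$. The second lemma, proved in Appendix B, shows that one extra node pays for a whole round of sampling noise.

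**Lemma 2.2 (Adding one)** *Let $X$ be a finite sum of independent Bernoulli variables, and let $a\ge0$ satisfy $\mathbb E[X]+a>0$. Then*

$$\mathbb E\log(X+a+1)\ge\log\big(\mathbb E[X]+a\big).$$

We therefore pad the count with fictitious nodes, which exist only in the analysis. In each round we double the padding, so that it keeps pace with $\lambda_t\le2$, and add one more node to pay for the noise. The resulting potential is

$$\log\big(N_t+2^t-1\big).$$

In conditional expectation it rises by at least $\log\lambda_t$ per round. It starts at $\log(n/m)$ and stays below $\log(2n)$ for $\log_2n$ rounds.

### 2.3. Regret Bounds for the Local Dynamics

Summing these increments gives the main result, proved in Appendix B.

**Theorem 2.3** *Run $\beta$-softmax-compare or $\beta$-sigmoid-adopt from $\mathbf p^0=\mathbf 1/m$ on any adversarial reward sequence in $[-\sigma,\sigma]^m$. For all $\beta>0$ and $1\le T\le\log_2n$,*

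$$R(T)\le\frac{4\log(2m)}\beta+\beta\sigma^2T.\tag{2}$$

*In particular, for $\beta=\sqrt{(\log m)/T}$,*

$$\frac{R(T)}T\le(8+\sigma^2)\sqrt{\frac{\log m}T}.\tag{3}$$

This implies (1) for every admissible $c$ and $\epsilon$. Indeed, $(\frac12-\epsilon)\log_5n\le\log_2n$, and $\sigma\le10$ makes the constant in (3) at most $108$.

The next statement, proved in Appendix C, determines the order of the longest horizon for which such a bound holds.

**Proposition 2.4** *Run either protocol from $\mathbf p^0=\mathbf 1/m$ with $\beta=\sqrt{(\log m)/T}$.*

*(i) The bound (3) also holds whenever $T\le(\log n)^2/(4\sigma^2\log m)$.*

*(ii) There is an absolute constant $C$ such that, whenever $T\ge C(\log n)^2/\log m$, some deterministic reward sequence in $\{-1,1\}^m$ gives $R(T)\ge T/4$.*

### 2.4. Application: Convex Optimization over the Simplex

The standard reduction used for Theorem 2.4 of [7] now gives the following, proved in Appendix D.

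**Corollary 2.5** *Let $f$ be convex and differentiable on the probability simplex $\Delta_m$, with $\|\nabla f\|_\infty\le G$. Let $\mathbf g^t=-\nabla f(\mathbf p^t)/G+\mathbf b^t$, where $\mathbf b^t\in[-\sigma,\sigma]^m$ has mean zero given $\mathbf p^t$ and the earlier rounds. Run either protocol for $T\le\log_2n$ rounds with $\beta=\sqrt{(\log m)/T}$. Then $\widetilde{\mathbf p}:=\frac1T\sum_{t<T}\mathbf p^t$ satisfies*

$$\mathbb E[f(\widetilde{\mathbf p})]-\min_{\Delta_m}f\le\big(8+(\sigma+1)^2\big)\,G\sqrt{\frac{\log m}T}.$$

## 3. Conclusion

The adversarial regret of these dynamics can be bounded from the padded count of a single arm. Over the horizons considered in [7], the only cost of a finite population in this argument is that $\log m$ becomes $\log(2m)$. The complete communication graph enters through the identity $\mathbb E_t[N_{t+1}]=\lambda_tN_t$ with a factor tied to the population's regret. We leave open whether a similar potential exists on other graphs.

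## Appendix A. Details on the Expected Growth of an Arm

The first step below is the calculation of [7, Propositions A.1 and A.2], done for both protocols at once.

**Proof** *(of Lemma 2.1)* We drop the superscript $t$. A node holds arm $j$ in the next round in one of two disjoint ways: it holds $j$ now and declines to copy, or it samples a node on $j$ and copies. Hence

$$\mathbb E_t[N_{t+1}]=N_t\sum_kp_k\big(1-A(j,k)\big)+\sum_k(np_k)\,p_j\,A(k,j).$$

Since $np_j=N_t$ and $1-s(x)=s(-x)$, this equals $\lambda_tN_t$ with

$$\lambda_t:=\sum_kp_k\big(s(x_k)+s(y_k)\big).\tag{4}$$

Here $x_k=y_k=\beta(g_j-g_k)$ for softmax-compare, while $x_k=-\beta g_k$ and $y_k=\beta g_j$ for sigmoid-adopt. We use (4) as the definition of $\lambda_t$ also when $N_t=0$. As $0<s<1$, we have $0<\lambda_t\le2$.

For both protocols,

$$x_k+y_k=4\eta(g_j-g_k)\qquad\text{and}\qquad x_k^2+y_k^2\le32\eta^2\sigma^2.$$

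Also, $\cosh u\le e^{u^2/2}$ gives $2s(x)=e^{x/2}/\cosh(x/2)\ge e^{x/2-x^2/8}$ for every real $x$. By (4), $\lambda_t$ is the average of the numbers $2s(x_k)$ and $2s(y_k)$, each with weight $p_k/2$. Concavity of the logarithm therefore yields

$$\log\lambda_t\ge\sum_kp_k\Big(\frac{x_k+y_k}4-\frac{x_k^2+y_k^2}{16}\Big)\ge\eta r_t-2\eta^2\sigma^2.\qquad\blacksquare$$

## Appendix B. Details on the Potential Argument

**Proof** *(of Lemma 2.2)* Let $\pi_u$ be the means of the Bernoulli summands. For $z\in(0,1]$, the inequality $1+v\le e^v$ gives

$$\mathbb E[z^{X+a}]=z^a\prod_u\big(1+\pi_u(z-1)\big)\le e^{(\mathbb E[X]+a)(z-1)}.$$

Integrating over $z\in(0,1]$ gives $\mathbb E\big[\frac1{X+a+1}\big]\le\frac1{\mathbb E[X]+a}$. By Jensen's inequality,

$$\mathbb E\log(X+a+1)\ge-\log\mathbb E\Big[\frac1{X+a+1}\Big]\ge\log\big(\mathbb E[X]+a\big).\qquad\blacksquare$$

**Proof** *(of Theorem 2.3)* Let $a_t:=2^t-1$, so that $a_0=0$, $a_{t+1}=2a_t+1$ and $a_T\le n$. The padded count $N_t+a_t$ is always positive, since $N_0=n/m$ and $a_t\ge1$ for $t\ge1$. Apply Lemma 2.2 conditionally with $X=N_{t+1}$ and $a=2a_t$, and then use $\lambda_t\le2$:

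$$\mathbb E_t\log(N_{t+1}+a_{t+1})\ \ge\ \log(\lambda_tN_t+2a_t)\ \ge\ \log\lambda_t+\log(N_t+a_t).\tag{5}$$

Take expectations and sum over $t<T$. Together with Lemma 2.1, this gives

$$\eta\sum_{t<T}\mathbb E[r_t]-2\eta^2\sigma^2T\ \le\ \sum_{t<T}\mathbb E\log\lambda_t\ \le\ \log\frac{n+a_T}{n/m}\ \le\ \log(2m).\tag{6}$$

The arm $j$ was arbitrary, so $R(T)\le\log(2m)/\eta+2\eta\sigma^2T$. Now (2) follows from $\beta/4\le\eta\le\beta/2$, and (3) follows from $\log(2m)\le2\log m$. $\blacksquare$

**Remark B.1 (Conventions)** The regret in [7] is written as a sum over $t\in[T]$. If this is read as rounds $1,\dots,T$ following an unscored round $0$, sum (5) over $T+1$ rounds and use $a_{T+1}\le2n$ and $r_0\ge-2\sigma$. The regret is then at most $4\log(3m)/\beta+\beta\sigma^2(T+1)+2\sigma$, so only the constant in (3) changes. Also, Definition 2.2 of [7] models $N_{t+1}$ as a binomial variable with mean $\lambda_tN_t$. The proof covers that model verbatim.

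## Appendix C. Details on Longer Time Horizons

**Proof** *(of Proposition 2.4(i))* Since $s(x)\le\frac12+\frac{|x|}4$ and $|x_k|+|y_k|\le4\beta\sigma$, expression (4) gives $\lambda_t\le1+\beta\sigma$. So (5) holds with $1+\beta\sigma$ in place of $2$, for the padding $a_0=0$, $a_{t+1}=(1+\beta\sigma)a_t+1$. This padding satisfies $a_T\le Te^{\beta\sigma T}$.

The hypothesis on $T$ gives $\beta\sigma T=\sigma\sqrt{T\log m}\le\frac12\log n$. It also gives $T\le(\log n)^2/(4\log2)\le\sqrt n$, because $(\log n)^2\le16e^{-2}\sqrt n$ for $n\ge1$. Hence $a_T\le n$, and (6) holds unchanged. $\blacksquare$

**Proof** *(of Proposition 2.4(ii))* Take $j=1$ and $\tau:=\lfloor T/10\rfloor$. In rounds $t<\tau$, give arm $1$ reward $-1$ and every other arm reward $1$. From round $\tau$ on, reverse all signs. For $t<\tau$, expression (4) becomes

$$\lambda_t=1-\gamma(1-p_1^t),\qquad\gamma:=\tanh(2\eta).$$

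Thus $(p_1^t)_{t\le\tau}$ is a nonnegative supermartingale starting at $1/m\le\frac12$. Let $B_t$ be the event that it stays below $\frac34$ through round $t$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(B_\tau)\ge1-\frac{1/2}{3/4}=\frac13$.

For $t<\tau$ we have $\lambda_t\le1-\gamma/4$ on $B_t$, so $\mathbb E[N_{t+1}\mathbf 1_{B_{t+1}}]\le(1-\gamma/4)\,\mathbb E[N_t\mathbf 1_{B_t}]$. By Markov's inequality,

$$\mathbb P(B_\tau\text{ and }N_\tau\ge1)\le ne^{-\gamma\tau/4}.$$

Since $2\le m\le n$, the hypothesis gives $T\ge C\log n$ and $\sqrt{T\log m}\ge\sqrt C\log n$. For large $C$ we thus have $T\ge10$ and, for an absolute constant $c_0>0$,

$$\gamma\tau\ge c_0\min\{1,\beta\}\,T\ge c_0\sqrt C\log n.$$

Choosing $C$ large enough makes $ne^{-\gamma\tau/4}\le\frac1{12}$ for all $n\ge2$, and then $\mathbb P(N_\tau=0)\ge\frac14$.

An arm held by no node is never adopted again. Moreover, $r_t\ge-2$ for $t<\tau$, and $r_t=2(1-p_1^t)\ge0$ for $t\ge\tau$. Therefore $R(T)\ge-2\tau+\frac14\cdot2(T-\tau)\ge T/4$. $\blacksquare$

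## Appendix D. Details on the Convex Optimization Application

**Proof** *(of Corollary 2.5)* Let $\mathbf p^\star$ minimize $f$. By convexity and the mean-zero assumption,

$$\mathbb E[f(\widetilde{\mathbf p})]-f(\mathbf p^\star)\le\frac1T\sum_{t<T}\mathbb E\langle\nabla f(\mathbf p^t),\mathbf p^t-\mathbf p^\star\rangle=\frac GT\sum_{k}p_k^\star\sum_{t<T}\mathbb E\big[g_k^t-\langle\mathbf p^t,\mathbf g^t\rangle\big]\le\frac{G\,R(T)}T.$$

The rewards are bounded in absolute value by $\sigma+1$, so (3) applies with $\sigma+1$ in place of $\sigma$. $\blacksquare$
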